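# Shortest Closed Rotation Schedules for Circumnavigation in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an agent measures only its distance from a stationary source, and orbits its estimate of the source under the control law of Shames, Dasgupta, Fidan and Anderson. That law turns the agent by a time-varying rotation, fixed in advance and common to all initial bearings. In the plane one full turn takes the agent around the source. This paper asks how much rotation is needed in three dimensions. We prove that a closed schedule which puts the source in the convex hull of the route, for every initial bearing, must turn through a total angle of at least $2\sqrt2\pi$. Up to fixed rotations and a change of time, equality holds only for a coning motion of ninety degrees. More generally, for $0<\beta_0\le\pi/2$, the shortest closed loop of rotations with no orbit inside an open cap of radius $\beta_0$ has length $4\pi\sin(\beta_0/2)$. The ninety-degree motion loses persistent excitation at two initial bearings. An explicit perturbation, of arbitrarily small extra cost, gives exponential convergence from every initial bearing. Finally, the least rotation that makes every route cross every plane through the source $2k$ times is $8k+O(\sqrt k)$, whether or not the schedule must close.

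## I. Introduction

An agent sent to monitor a target is usually expected to go around it, so that the target is not seen from one side only. In [1] this task is treated for an agent that knows its own position and its distance from an unknown source. The estimator of [2] is combined with a control law that rotates the agent about the estimate, according to a skew symmetric matrix $A(t)$. The analysis is extended to a slowly drifting source in [3]. Range-only laws for planar vehicles without position information appear in, e.g., [4], [5].

In the plane a constant $A$ suffices, and a rotation of $2\pi$ carries every starting point around the source. In three dimensions a constant $A$ leaves its axis at rest. For this reason [1] alternates approximate half turns about two perpendicular axes, with the aim that no trajectory be planar. Nonplanarity is what the estimator needs. It does not, however, make the agent go *around* the source, since a nonplanar route can lie in an arbitrarily small cap. We ask for the least rotation that takes the agent around the source and back to its starting point, from every initial bearing. To our knowledge this question has not been considered.

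Classical tools bracket the answer. A closed spherical curve shorter than $2\pi$ lies in an open hemisphere, which is the fact behind Fenchel's theorem [6]. Averaging this fact over initial bearings gives the lower bound $8$. In the other direction, four alternating half turns suffice, at a cost of $4\pi$. They form the universal decoupling cycle of quantum control, for which speed limits are studied in [7]. We show that the exact value is $2\sqrt2\pi\approx8.886$, and that it is attained by an $A(t)$ with a single harmonic.

Sharp length bounds are known for a single curve that surrounds a sphere [8], or that has prescribed spherical averages [9]. Here one motion must serve a two-parameter family of curves. The work closest in method is Wienholtz's theorem that a closed Euclidean curve of length $\ell$ lies in a cylinder of diameter $\ell/\pi$; see [10, Sec. 8] and [11, Sec. 3]. We convert our problem into one about tubes in the three-sphere, and adapt his argument to contractible loops of rotations. Noncontractible loops have no Euclidean counterpart and need a different argument.

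Section II states the problem, and Section III gives the control law and the proposed schedule. Optimality and uniqueness are proved in Section IV. Section V treats the closed loop, and Section VI treats many laps. Section VII compares the schedules, and Section VIII lists the questions that remain.

## II. Problem Statement

Throughout, $\|\cdot\|$ is the 2-norm, $S^{n-1}$ is the unit sphere of $\mathbb R^n$, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. The source is at a constant $x\in\mathbb R^3$, and $d>0$ is the prescribed distance.

A *schedule* is a piecewise continuous skew symmetric $A(t)\in\mathbb R^{3\times3}$. Write $A(t)v=\omega(t)\times v$, and let
$$\dot\Phi(t)=A(t)\Phi(t),\qquad \Phi(0)=I. \tag{2.1}$$
An initial bearing $u\in S^2$ has the *orbit* $\Phi(t)u$ and the *route* $x+d\,\Phi(t)u$. The schedule is *closed*, with period $T$, if $A$ is $T$-periodic and $\Phi(T)=I$. Its *total rotation* on $[0,T]$ is
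$$L=\int_0^T\|\omega(t)\|\,dt. \tag{2.2}$$
The mean of $\|\omega\times v\|$ over $v\in S^2$ is $\frac\pi4\|\omega\|$. Hence
$$\text{route length, averaged over } u\in S^2,\ \text{ equals }\ \tfrac{\pi}{4}\,dL. \tag{2.3}$$
Minimizing $L$ thus minimizes the mean distance flown. It also minimizes the lap time under a bound on $\|\omega\|$.

Define the *aperture* $\beta\in[0,\pi]$ of the schedule by
$$\cos\beta=\max_{\theta,u\in S^2}\ \min_{0\le t\le T}\ \theta^\top\Phi(t)u. \tag{2.4}$$
This is the radius of the smallest closed cap that contains some orbit. We call the schedule *enclosing* if $\beta\ge\pi/2$. By the separation theorem, this holds exactly when $x$ is in the convex hull of every route. Equivalently, every route meets every plane through $x$. The schedule is *strictly enclosing* if $\beta>\pi/2$, that is, if $x$ is interior to each of these hulls.

**Problem 2.1.** Find the least total rotation of a closed enclosing schedule, and all schedules that attain it. More generally, do so under the constraint $\beta\ge\beta_0$, where $0<\beta_0\le\pi/2$.

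In addition to periodicity and differentiability of $A$, a persistent excitation (p.e.) condition is imposed in [1]. For closed schedules it takes the following form.

**Assumption 2.1.** There is an $\alpha_1>0$ such that $\int_0^T\dot\Phi uu^\top\dot\Phi^\top dt\ge\alpha_1I$ for all $u\in S^2$.

By compactness, this says that no orbit lies in an affine plane. Every strictly enclosing closed schedule therefore satisfies it. Our lower bounds do not use Assumption 2.1.

**Remark 2.1.** Assumption 2.1 alone forces neither $L$ nor $\beta$ to be large. The group $SO(3)$ is a connected analytic manifold that lies in no affine hyperplane of $\mathbb R^{3\times3}$. So every neighbourhood of $I$ contains ten affinely independent rotations. Along a short loop through them, no function $\theta^\top\Phi(t)u$ with $\theta,u\in S^2$ is constant.

## III. Proposed Algorithm

We retain the estimator and control law of [1], and change only $A(t)$. Let $y(t)$ be the position of the agent and $\hat x(t)$ its estimate of $x$. Put $D=\|y-x\|$ and $\hat D=\|y-\hat x\|$. For constants $\alpha,\gamma>0$, the system is
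$$\eta=\dot z_1=-\alpha z_1+\tfrac12D^2,\qquad m=\dot z_2=-\alpha z_2+\tfrac12y^\top y,\qquad V=\dot z_3=-\alpha z_3+y, \tag{3.1}$$
$$\dot{\hat x}=-\gamma V(\eta-m+V^\top\hat x), \tag{3.2}$$
$$\dot y=\dot{\hat x}-\big[(\hat D^2-d^2)I-A(t)\big](y-\hat x). \tag{3.3}$$
Suppose $\hat D(0)>0$. Then (3.3) gives $\dot{\hat D}=-(\hat D^2-d^2)\hat D$, so $\hat D\to d$ exponentially. Moreover,
$$y(t)-\hat x(t)=\hat D(t)\,\Phi(t)u,\qquad u=\frac{y(0)-\hat x(0)}{\hat D(0)}. \tag{3.4}$$
Thus the agent approaches the route of $u$ whenever $\hat x\to x$.

Let $R(a,\phi)$ denote the rotation through the angle $\phi$ about the unit vector $a$, and put $a(t)=[\cos t,\ \sin t,\ 0]^\top$. For a smooth $2\pi$-periodic function $\phi$, we propose
$$\omega(t)=\dot\phi\,a+\sin\phi\;\dot a+(1-\cos\phi)\,e_3. \tag{3.5}$$
This is the angular velocity of $R(a(t),\phi(t))$. Hence $\Phi(t)=R(a(t),\phi(t))\,R(e_1,\phi(0))^\top$, and the schedule is closed with period $2\pi$. Multiplying $\Phi$ on either side by a fixed rotation changes neither $L$ nor $\beta$.

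For constant $\phi\equiv\beta_0$, write $C_{\beta_0}(t)=R(a(t),\beta_0)$. This is the classical *coning motion* of inertial navigation [12]. The choice $\beta_0=\pi/2$ gives
$$A(t)=\begin{bmatrix}0&-1&\cos t\\ 1&0&\sin t\\ -\cos t&-\sin t&0\end{bmatrix}. \tag{3.6}$$

**Lemma 3.1.** For $0<\beta_0\le\pi/2$, the coning motion $C_{\beta_0}$ has $L=4\pi\sin(\beta_0/2)$ and aperture $\beta_0$.

*Proof.* By (3.5), $\|\omega\|=2\sin(\beta_0/2)$. Given $v\in S^2$, choose $t$ with $a(t)\perp v$. The rotations $C_{\beta_0}(t)$ and $C_{\beta_0}(t+\pi)$ move $v$ through the angle $\beta_0$ in opposite directions along one great circle. The two images are $2\beta_0$ apart, so a cap containing the orbit has radius at least $\beta_0$. The cap of radius $\beta_0$ about $v$ does contain it. ∎

## IV. Analysis

We now show that no closed schedule does better. Identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the pure quaternions. A point $q\in S^3$ represents the rotation $R_qv=qv\bar q$. The path $\Phi$ lifts to the solution of
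$$\dot q=\tfrac12\omega q,\qquad q(0)=1, \tag{4.1}$$
whose length is $\ell=L/2$. For a closed schedule, $q(T)=\pm q(0)$.

The *tube radius* of a curve $q$ in $S^3$ is
$$r=\min_\Gamma\ \max_t\ \operatorname{dist}(q(t),\Gamma)\in[0,\pi/2]. \tag{4.2}$$
Here $\Gamma$ ranges over the great circles of $S^3$, and the distance is spherical.

**Lemma 4.1.** The aperture of a schedule is twice the tube radius of its lift.

*Proof.* For $\theta,u\in S^2$ put $Mq=-\theta qu$. Then
$$\theta^\top R_qu=\langle qu,\theta q\rangle=\langle Mq,q\rangle .$$
The map $M$ is orthogonal and $M^2=I$. So $M=2P-I$, where $P$ is the orthogonal projection onto $\{q: qu=\theta q\}$. The unit vectors of this subspace are the $q$ with $R_qu=\theta$. If $q_0$ is one of them, they form the great circle $\Gamma=\{q_0(\cos s+u\sin s):s\in\mathbb R\}$. Therefore
$$\theta^\top R_qu=2\|Pq\|^2-1=\cos\big(2\operatorname{dist}(q,\Gamma)\big). \tag{4.3}$$
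Every great circle arises in this way. Indeed, if it contains the orthonormal pair $q_0,q_1$, take $u=\bar q_0q_1$ and $\theta=R_{q_0}u$. Comparing (2.4) with (4.2) completes the proof. ∎

We first bound the tube radius for curves on a two-sphere. The next lemma is a short consequence of classical formulas.

**Lemma 4.2.** Let a closed curve in $S^2$ have length $\ell<2\pi$. Let $w$ be the least number such that the curve lies within distance $w$ of some great circle. Then $2\pi\sin w\le\ell$. If equality holds and $\ell>0$, the curve is a circle traversed once.

*Proof.* We may assume $w>0$. The curve lies in an open hemisphere [6], and its spherical convex hull $K$ has interior points. Let $F$ and $\ell_K$ be the area and perimeter of $K$. A great circle through the interior of $K$ crosses the curve at least twice, so Crofton's formula [13] gives $\ell_K\le\ell$.

For every $\mu\in S^2$, some point $q$ of the curve has $|\mu^\top q|\ge\sin w$. Hence $\mu$ or $-\mu$ lies within distance $\pi/2-w$ of $K$. This neighbourhood of $K$ therefore has area at least $2\pi$. By the spherical Steiner formula [13], its area is
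$$2\pi-(2\pi-F)\sin w+\ell_K\cos w .$$
Thus $0\le(2\pi-F)\sin w\le\ell_K\cos w$.

The spherical isoperimetric inequality [14] states that $\ell_K^2+(2\pi-F)^2\ge4\pi^2$, with equality only for caps. Multiplying it by $\sin^2w$, we get
$$4\pi^2\sin^2w\le\ell_K^2\sin^2w+\ell_K^2\cos^2w\le\ell^2 .$$
In the case of equality, $K$ is a cap and $\ell=\ell_K$. The curve contains all extreme points of $K$, hence the whole boundary circle. Having the same length as that circle, it traverses it once. ∎

To pass from $S^2$ to $S^3$, we use a version of Wienholtz's alternation theorem [11, Thm. 3.1] in which the slab is centred at the origin. The proof, given in Appendix A, follows his use of the Borsuk–Ulam theorem. A related alternation result for sequences appears in [15].

**Lemma 4.3.** Let $q$ be a continuous closed curve in $\mathbb R^4$. There are a unit vector $\nu$ and four cyclically ordered times at which $\nu^\top q$ takes the values $H,-H,H,-H$, where $H=\max_t|\nu^\top q(t)|$.

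We can now treat lifts that close up.

**Lemma 4.4.** A closed curve in $S^3$ of length $0<\ell<2\pi$ has $2\pi\sin r\le\ell$. Equality holds only for a circle traversed once.

*Proof.* Parametrize the curve by arc length, and take $\nu$ from Lemma 4.3. Put $\lambda=\arcsin(\nu^\top q)$ and $\Lambda=\max|\lambda|$. Then
$$8\Lambda\le\int|\dot\lambda|\le\ell,$$
so $\Lambda<\pi/4$. We may therefore write $q=\nu\sin\lambda+\hat q\cos\lambda$, where $\hat q$ is a closed curve in the two-sphere $S^3\cap\nu^\perp$. Let $\hat\ell$ be its length. Since $\|\dot q\|^2=\dot\lambda^2+\|\dot{\hat q}\|^2\cos^2\lambda$, Minkowski's inequality gives
$$\ell^2\ge64\Lambda^2+\hat\ell^{\,2}\cos^2\Lambda. \tag{4.4}$$
In particular $\hat\ell^{\,2}\cos^2\Lambda<4\pi^2-64\Lambda^2\le4\pi^2\cos^2\Lambda$, and so $\hat\ell<2\pi$.

By Lemma 4.2 there is a unit vector $\mu\perp\nu$ with $|\mu^\top\hat q|\le\hat\ell/2\pi$ throughout. Let $\Gamma$ be the great circle orthogonal to both $\mu$ and $\nu$. Then
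$$\cos^2\operatorname{dist}(q,\Gamma)=\big(1-(\mu^\top\hat q)^2\big)\cos^2\lambda\ \ge\ \Big(1-\frac{\hat\ell^{\,2}}{4\pi^2}\Big)\cos^2\Lambda .$$
Together with (4.4), this yields
$$\sin^2r\le\sin^2\Lambda+\frac{\ell^2-64\Lambda^2}{4\pi^2}\le\frac{\ell^2}{4\pi^2}-\Big(\frac{16}{\pi^2}-1\Big)\Lambda^2. \tag{4.5}$$
As $16>\pi^2$, the inequality follows. Equality forces $\Lambda=0$, so that $q=\hat q$. Since then $w\ge r$, equality also holds in Lemma 4.2, and the curve is a circle traversed once. ∎

It remains to treat lifts that end at the antipode of their starting point.

**Lemma 4.5.** Let a curve in $S^3$ of length $\ell$ join two antipodal points, and suppose $r>0$. Then
$$\ell^2>\pi^2(1+2\sin^2r). \tag{4.6}$$

*Proof.* Parametrize the curve on $[0,\pi]$ with constant speed $\sigma=\ell/\pi$, and extend it by $q(t+\pi)=-q(t)$. The extension has the same tube radius. It is Lipschitz, and its Fourier series contains only odd harmonics:
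$$q(t)=\sum_{k\text{ odd}}q_k(t),\qquad q_k(t)=c_k\cos kt+s_k\sin kt .$$
All sums below are over odd $k$. Put $N_k^2=\|c_k\|^2+\|s_k\|^2$. Parseval's identity gives $\sum N_k^2=2$ and $\sum k^2N_k^2=2\sigma^2$. Also $\sum_{k\ge3}(k^2-1)^{-1}=1/4$.

Let $\Pi$ be a two-dimensional subspace containing $c_1$ and $s_1$, and let $\Gamma=\Pi\cap S^3$. The Euclidean distance from $q(t)$ to $\Pi$ is $\sin\operatorname{dist}(q(t),\Gamma)$. By the Cauchy–Schwarz inequality,
$$\sin\operatorname{dist}(q(t),\Gamma)\le\|q(t)-q_1(t)\|\le\sum_{k\ge3}N_k\le\frac12\Big(\sum_{k\ge3}(k^2-1)N_k^2\Big)^{1/2}=\sqrt{\frac{\sigma^2-1}{2}}. \tag{4.7}$$
Thus $\sigma^2\ge1+2\sin^2r$.

Suppose that equality holds. Then every step of (4.7) is an equality at some time, which we shift to $t=0$. It follows that $s_k=0$ and $c_k=n/(k^2-1)$ for all odd $k\ge3$, where $n\perp\Pi$. Further, $n\neq0$ because $r>0$. Consequently
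$$1=\|q_1(t)\|^2+\|n\|^2g(t)^2,\qquad g(t)=\sum_{k\ge3}\frac{\cos kt}{k^2-1}.$$
The function $\|q_1\|^2$ is a trigonometric polynomial of degree at most two. But the coefficient of $\cos6t$ in $g^2$ is positive, since $g$ has positive coefficients. This is a contradiction. ∎

These lemmas solve Problem 2.1.

**Theorem 4.1.** Let $0<\beta_0\le\pi/2$. Every closed schedule with aperture at least $\beta_0$ satisfies
$$L\ge4\pi\sin(\beta_0/2). \tag{4.8}$$
Equality holds if and only if, for some fixed $Q_1,Q_2\in SO(3)$,
$$\Phi(t)=Q_1\,C_{\beta_0}(s(t))\,Q_2,\qquad s(t)=\frac{2\pi}{L}\int_0^t\|\omega(\tau)\|\,d\tau. \tag{4.9}$$
In particular, the least total rotation of a closed enclosing schedule is $2\sqrt2\pi$, and (3.6) attains it.

*Proof.* By Lemma 4.1 the lift has $r\ge\beta_0/2$. Suppose first that $q(T)=-q(0)$. Lemma 4.5 and the bound $\sin^2(\beta_0/2)\le1/2$ give
$$L^2>4\pi^2\big(1+2\sin^2(\beta_0/2)\big)\ge16\pi^2\sin^2(\beta_0/2),$$
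so (4.8) holds strictly. Suppose next that $q(T)=q(0)$. If $\ell\ge2\pi$, then $L\ge4\pi$ and (4.8) is again strict. Otherwise Lemma 4.4 gives $L\ge4\pi\sin r\ge4\pi\sin(\beta_0/2)$.

In the case of equality, the lift is thus a circle of length $2\pi\sin(\beta_0/2)$ traversed once. Some element of $SO(4)$ maps the circle $\cos(\beta_0/2)+a(s)\sin(\beta_0/2)$ onto it, matching the starting points and orientations. Every element of $SO(4)$ has the form $q\mapsto q'qq''$ with unit quaternions $q',q''$. This gives (4.9). The converse is Lemma 3.1. ∎

**Remark 4.1.** If a schedule does not close, let $\chi\in[0,\pi]$ be the rotation angle of $\Phi(T)$. Appending a rotation through $\chi$ closes it and only enlarges the orbits. So aperture at least $\beta_0$ implies $L+\chi\ge4\pi\sin(\beta_0/2)$.

**Remark 4.2.** The aperture also has a meaning for localization. Suppose the measured distances are used only as upper bounds, as in convex relaxations. For $h>0$, the point $x+h\theta$ is within $d$ of every point of the route exactly when $h\le2d\min_t\theta^\top\Phi(t)u$. The largest error over all initial bearings is therefore $2d\max(\cos\beta,0)$. By Theorem 4.1, its least value among closed schedules of total rotation $L\le2\sqrt2\pi$ is exactly $2d\,(1-L^2/8\pi^2)$.

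## V. Persistent Excitation and Exponential Convergence

We turn to the closed loop. The following is the convergence result of [1], stated for one orbit at a time. A short proof is included in Appendix B.

**Lemma 5.1.** Consider (3.1)–(3.3) with a continuous closed schedule and $\hat D(0)>0$. Suppose the orbit of the vector $u$ in (3.4) lies in no affine plane. Then $\hat x(t)-x$ and $y(t)-x-d\,\Phi(t)u$ tend to zero exponentially.

As shown below, the schedule (3.6) has planar orbits. We remove them by modulating the cone angle.

**Lemma 5.2.** Let $0<\epsilon\le1/5$, and in (3.5) take
$$\phi(t)=\frac\pi2+2\epsilon\,(1+2\cos3t). \tag{5.1}$$
The resulting schedule is strictly enclosing, and $L\le2\sqrt2\pi\sqrt{1+2\epsilon+36\epsilon^2}$.

*Proof.* Put $\varrho=\phi/2$. Up to a fixed factor, the lift is $q=\cos\varrho+a\sin\varrho$, which lies in the three-dimensional space $W=\operatorname{span}\{1,e_1,e_2\}$. Every great circle of $S^3$ is orthogonal to some unit vector $\mu\in W$. By Lemma 4.1, it suffices to find for each such $\mu$ a time with $|\mu^\top q|>1/\sqrt2$.

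Replacing $\mu$ by $-\mu$ if needed, write $\mu=\cos\psi+a(t_0)\sin\psi$ with $0\le\psi\le\pi/2$. Put $\delta=\psi-\varrho(t_0)$. Note that
$$\frac\pi4-\epsilon\le\varrho\le\frac\pi4+3\epsilon,\qquad \varrho(t)+\varrho(t+\pi)=\frac\pi2+2\epsilon .$$

*Case I: $|\delta|<\pi/4$.* Here $\mu^\top q(t_0)=\cos\delta>1/\sqrt2$.

*Case II: $\delta\ge\pi/4$.* Since $\delta\le\pi/4+\epsilon$, we have $\mu^\top q(t_0+\pi)=\cos(\pi/2+2\epsilon+\delta)<-1/\sqrt2$.

*Case III: $\delta\le-\pi/4$.* Then $\psi\le3\epsilon$. One of the times $t=\pi/3,\pi,5\pi/3$ is within $\pi/3$ of $t_0$ modulo $2\pi$. At that time $\varrho$ equals $\varrho_1=\pi/4-\epsilon$, and
$$\mu^\top q(t)\ge\cos\psi\cos\varrho_1+\tfrac12\sin\psi\sin\varrho_1\ge\cos\varrho_1>1/\sqrt2 .$$
The middle step is equivalent to $\tan(\psi/2)\le\frac12\tan\varrho_1$. This holds because $\tan(0.3)<0.32<\frac12\tan(\pi/4-0.2)$.

Finally, $\|\dot q\|^2=\sin^2\varrho+\dot\varrho^2$. The first term equals $\frac12+\frac12\sin(2\epsilon+4\epsilon\cos3t)$, whose mean is at most $\frac12+\epsilon$. The second has mean $18\epsilon^2$. The Cauchy–Schwarz inequality gives the bound on $L$. ∎

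Thus p.e. rules out the minimizer, but does not raise the optimal cost.

**Theorem 5.1.** Consider (3.1)–(3.3) with a stationary source and any $\alpha,\gamma,d>0$.

(i) Under (3.6), the conclusions of Lemma 5.1 hold whenever $y(0)-\hat x(0)$ is not a multiple of $e_2$.

(ii) Under (3.5) and (5.1), with $0<\epsilon\le1/5$, they hold whenever $y(0)\ne\hat x(0)$. Moreover, for all large $t$ the source is interior to the convex hull of $y([t,t+2\pi])$.

(iii) Among smooth closed enclosing schedules that satisfy Assumption 2.1, the infimum of $L$ is $2\sqrt2\pi$, and it is not attained.

*Proof.* (i) For $\theta,v\in S^2$, Rodrigues' formula gives
$$\theta^\top C_{\pi/2}(t)v=(a^\top\theta)(a^\top v)+a^\top(v\times\theta). \tag{5.2}$$
Suppose this is constant. Its second harmonic vanishes, so $\theta$ or $v$ equals $\pm e_3$. Then $v\times\theta\perp e_3$, and the vanishing of the first harmonic forces $v\times\theta=0$. Hence $v=\pm e_3$. Conversely, these two vectors have great circles as orbits. They correspond to $u=C_{\pi/2}(0)v=\mp e_2$, and Lemma 5.1 applies to every other $u$.

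(ii) By Lemma 5.2 no orbit is planar, so Lemma 5.1 applies. By (2.4), $\max_t\theta^\top\Phi(t)u\ge-\cos\beta>0$ for all $\theta\in S^2$. Hence, for large $t$, every function $\theta^\top(y-x)$ is positive somewhere on $[t,t+2\pi]$. This proves the claim about the hull.

(iii) Theorem 4.1 gives the lower bound, and Lemma 5.2 approaches it as $\epsilon\to0$. A minimizer would have the form (4.9), and so would have a planar orbit by the proof of (i). ∎

## VI. Choosing $A(t)$ for Many Laps

A longer schedule can compensate in one lap for what it misses in another. Say that a schedule, closed or not, *makes $k$ laps* on $[0,T]$ if $\theta^\top\Phi(t)u$ changes sign at least $2k$ times there, for all $\theta,u\in S^2$.

**Theorem 6.1.** A schedule that makes $k$ laps has $L\ge8k$. Conversely, there is an absolute constant $c$ such that, for every integer $k\ge1$, some smooth closed schedule satisfying Assumption 2.1 makes $k$ laps in one period with
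$$L\le8k+c\sqrt k .$$

*Proof.* See Appendix C. ∎

By (2.3), the mean route length per lap of these schedules tends to $2\pi d$, the length of a great circle. For a single closed lap, Theorem 4.1 shows that the mean must exceed $2\pi d$ by a factor of at least $\pi/(2\sqrt2)\approx1.11$.

## VII. Examples

The routes of (3.6) can be written down, and the values in this section come from the formulas above. With $v=C_{\pi/2}(0)^\top u$, the orbit of $u$ is $(a^\top v)a+a\times v$. For $u=\pm e_2$ it is the equator. For $u=e_1$ it is Viviani's figure of eight, $[\cos^2t,\ \cos t\sin t,\ -\sin t]^\top$. Every orbit contains a pair of antipodal points, so every route views the source from two exactly opposite sides.

Consider next the schedule of [1], in the limit where its transition times tend to zero. It consists of alternating half turns about $e_1$ and $e_3$, and it closes after four of them. On the way it visits the four diagonal rotation matrices. These sum to zero, so the schedule is enclosing.

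| Schedule | Rotation per lap | Mean route length per lap |
|---|---|---|
| Half turns of [1], limiting form | $4\pi\approx12.57$ | $\pi^2d\approx9.87\,d$ |
| Modulated coning (5.1), $\epsilon=0.01$ | $<9.00$ | $<7.07\,d$ |
| Coning (3.6) | $2\sqrt2\pi\approx8.89$ | $\pi^2d/\sqrt2\approx6.98\,d$ |
| Theorem 6.1, as $k\to\infty$ | $8$ | $2\pi d\approx6.28\,d$ |

**Remark 7.1.** No closed schedule can improve on $4\pi$ by making the matrices themselves average to zero. This is a speed limit of the kind studied in [7], and we recall the reason. Parametrize by total rotation $s$, and suppose $\sum_iw_i\Phi(s_i)=0$ with convex weights $w_i$. The functions $f_i(s)=1+\operatorname{tr}(\Phi(s)^\top\Phi(s_i))$ are nonnegative, and are at least $2+2\cos(s-s_i)$ when $|s-s_i|\le\pi$. Since $L>2\pi$ and $\sum_iw_if_i\equiv1$, integration over a period gives $L\ge4\pi$. The coning motion avoids this bound because the times at which a route surrounds the source depend on the initial bearing.

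## VIII. Future Work and Concluding Remarks

For apertures up to $\pi/2$, we have found the shortest closed rotation schedules in three dimensions and shown that they are coning motions. A small modulation makes the optimal enclosing schedule satisfy the requirements that [1] places on $A(t)$. Over many laps, the cost per lap falls from $2\sqrt2\pi$ to $8$.

Three questions are not settled here. The first is the optimum for $\beta_0>\pi/2$, where the source must lie at a prescribed depth inside every hull. The second is the shortest enclosing schedule that need not close, for which Remark 4.1 gives only a bound. The third concerns $\mathbb R^n$, with $L=\int\|A\|\,dt$. For even $n$, simultaneous full turns in orthogonal planes attain the lower bound $2\pi$ of [6]. For odd $n\ge5$, the direct sum of such turns with (3.6) gives every orbit an antipodal pair, at a cost of $2\sqrt2\pi$. We do not know whether this is optimal.

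## Appendix

### A. Proof of Lemma 4.3

Parametrize the curve by $\mathbb R/2\pi\mathbb Z$, and suppose that no $\nu$ has the stated property. Then $H(\nu)>0$ for all $\nu\in S^3$. The compact sets
$$X_\pm(\nu)=\{t:\nu^\top q(t)=\pm H(\nu)\}$$
are disjoint, and they are not both empty. Let $\mathcal C(\nu)$ be the set of $b\in\mathbb R^3$ for which $b_1+b_2\cos t+b_3\sin t$ is positive on $X_+(\nu)$ and negative on $X_-(\nu)$. This set is convex, does not contain $0$, and satisfies $\mathcal C(-\nu)=-\mathcal C(\nu)$.

It is also nonempty. If one of $X_\pm$ is empty, a constant function serves. Otherwise, since there is no alternation, $X_-$ lies in a single component of the complement of $X_+$. The two sets then lie in disjoint closed arcs, which a chord of the circle separates.

If $\nu_j\to\nu$, every limit of points of $X_\pm(\nu_j)$ belongs to $X_\pm(\nu)$. Hence $\{\nu:b\in\mathcal C(\nu)\}$ is open for each fixed $b$. A partition of unity subordinate to these open sets yields a continuous $G:S^3\to\mathbb R^3$ with $G(\nu)\in\mathcal C(\nu)$. By convexity, $\frac12(G(\nu)-G(-\nu))$ also lies in $\mathcal C(\nu)$. This is a continuous odd map from $S^3$ to $\mathbb R^3$ with no zero, contrary to the Borsuk–Ulam theorem. ∎

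### B. Proof of Lemma 5.1

Put $\tilde x=\hat x-x$ and $p=\eta-m+V^\top x$. Differentiating (3.1) and using (3.2), we obtain
$$\dot p=-\alpha p,\qquad \dot V=-\alpha V+\dot y,\qquad \dot{\tilde x}=-\gamma V(V^\top\tilde x+p). \tag{B.1}$$
Hence
$$\frac{d}{dt}\|\tilde x\|^2\le-\gamma(V^\top\tilde x)^2+\gamma p^2 .$$
So $\tilde x$ is bounded and $V^\top\tilde x$ is square integrable. By (3.4) and (3.1), $y$, the $z_i$ and $V$ are bounded, and the solution exists for all $t\ge0$. By (B.1), $\dot{\tilde x}$ is square integrable. By (3.4), so is $\dot y-d\,\dot\Phi u$.

Let $V_*$ be the $T$-periodic solution of $\dot V_*=-\alpha V_*+d\,\dot\Phi u$. Then $V-V_*$ is the state of a stable first order filter with square integrable input, so it tends to zero. If $\theta^\top V_*\equiv0$ for some $\theta\ne0$, then $\theta^\top\Phi u$ is constant, which is excluded. Thus $\int_0^TV_*V_*^\top dt$ is positive definite.

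Consequently, for all large $t$, the matrix $\int_t^{t+T}VV^\top d\tau$ lies between two fixed positive multiples of $I$. Under this condition $\dot\zeta=-\gamma VV^\top\zeta$ is exponentially stable [16]. The forcing term $-\gamma Vp$ in (B.1) decays exponentially, and therefore so does $\tilde x$. The claim about $y$ follows from (3.4). ∎

### C. Proof of Theorem 6.1

*Lower bound.* By Crofton's formula, the mean over $\theta$ of the number of sign changes of $\theta^\top\Phi(t)u$ is at most the length of the orbit divided by $\pi$. So every orbit has length at least $2\pi k$. Averaging over $u$ as in (2.3) gives $\pi L/4\ge2\pi k$.

*Upper bound.* Choose $n\in S^2$ and $Q\in SO(3)$ independently and uniformly, and consider the full turn $R(n,s)Q$, $0\le s\le2\pi$. Its lift joins antipodal points, and so contains a pure quaternion. That is, the full turn passes through a rotation $J$ of angle $\pi$. Almost surely $J$ is unique. Its axis $j$ is uniformly distributed, by invariance under conjugation. We traverse the full turn starting from $J$, as $R(n,s)J$.

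Fix $\theta,u\in S^2$, and put $\xi_1=n^\top\theta$ and $\xi_2=n^\top Ju=n^\top Qu$. For some $s_0$,
$$\theta^\top R(n,s)Ju=\xi_1\xi_2+\sqrt{(1-\xi_1^2)(1-\xi_2^2)}\,\cos(s-s_0).$$
This function changes sign twice on $[0,2\pi]$ whenever $(n,J)$ belongs to
$$\mathcal E_{\theta,u}=\{(n,J):\ \xi_1^2+\xi_2^2<1,\ \ \theta^\top Ju\ne0\}.$$
The variables $\xi_1,\xi_2$ are independent and uniform on $[-1,1]$. Also $\theta^\top Ju=2(j^\top\theta)(j^\top u)-\theta^\top u$ is almost surely nonzero. Hence $\mathcal E_{\theta,u}$ has probability $\pi/4$.

The sets $\mathcal E_{\theta,u}$ are defined by a fixed number of polynomial inequalities of bounded degree. They therefore form a class of finite Vapnik–Chervonenkis dimension. For such a class and $N$ independent samples, the expected largest deviation between empirical frequency and probability is $O(N^{-1/2})$ [17]. So there are an absolute constant $c_1$ and, for every $N$, pairs $(n_i,J_i)$, $1\le i\le N$, such that
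$$\#\{i:(n_i,J_i)\in\mathcal E_{\theta,u}\}\ge\frac\pi4N-c_1\sqrt N\qquad\text{for all }\theta,u\in S^2. \tag{C.1}$$
The right side is at least $k$ for some $N=4k/\pi+O(\sqrt k)$.

It remains to join the full turns. The $J_i$ are represented by $N$ points on the two-sphere of pure unit quaternions. Any $N$ points of $S^2$ can be visited by a geodesic polygon of length $O(\sqrt N)$. To see this, divide the sphere into $\lceil\sqrt N\rceil$ latitude bands of equal angular width, and visit the points of each band in order of longitude.

Start at $I$, follow this polygon, insert the $i$th full turn on reaching $J_i$, and return to $I$. The total rotation is
$$2\pi N+O(\sqrt N)=8k+O(\sqrt k),$$
and by (C.1) the schedule makes $k$ laps. A change of time whose derivatives all vanish at the corners makes $A$ smooth without altering $L$. Since $k\ge1$, the schedule is strictly enclosing, and so it satisfies Assumption 2.1. ∎
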